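# TWELVE GOMORY CUTS CAN MAKE THE FEASIBILITY PUMP EXPONENTIALLY SLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boland, Eberhard, Engineer, and Tsoukalas showed that the feasibility pump descends on a weighted sum of the objective and the distance to integrality. They proposed to escape its local minima with cutting planes, so as to avoid restarts. We show that this exchange can be exponentially costly. We construct binary programs with $n$ variables and one equation on which the pump cycles at once, and on which one random restart, at the usual weights, succeeds with probability $1-e^{-\Omega(n)}$. If twelve suitably chosen Gomory cuts from the tableau row are added instead, the pump visits $2^{\Omega(n)}$ distinct infeasible points without cycling, for every sequence of weights. Deciding whether it ends at a feasible point is PSPACE-complete. The results assume exact arithmetic and nearest integer rounding, and use coefficients of $O(n)$ bits. For mixed binary feasibility problems with $m$ equations and integer coefficients bounded by $\Delta\ge m$, with $m$ large, we show that the worst-case number of improving iterations is $\Delta^{\Theta(m)}$.

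**Key words.** feasibility pump, proximal points, Gomory cuts, lower bounds, PSPACE-completeness

**AMS subject classifications.** 90C10, 90C59, 90C60

## 1. Introduction

The feasibility pump (FP) [11] is a standard heuristic for finding a first solution of a mixed integer program. It alternates between rounding a point of the linear programming (LP) relaxation and projecting the rounded point back in the $l_1$ norm. The objective FP [1] adds the objective to the projection problem, and [12] adds constraint propagation to the rounding. A survey is given in [3].

Boland, Eberhard, Engineer, and Tsoukalas [4] analyzed the *pumping process*, the sequence of iterations performed until a cycle occurs. They identified it as a discrete proximal point method that decreases $g+rI$, where $g$ is the objective, $I$ is the distance to integrality, and $r>0$ is a weight. They proposed to cut off the points at which it cycles, and their experiments show fewer restarts and better solutions as a result. Two side remarks in [4] motivate our work. Long pumping processes did not appear in the experiments [4, section 4]. Also, cuts tend to make a relaxation more fractional, as the knapsack problem illustrates [4, section 7]. We ask how long the pumping process can become when a few cuts are added to a single row.

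Finite termination follows from the interpretations of the FP as a Frank–Wolfe method [7] and as an alternating direction method [13]. Dey, Iroume, Molinaro, and Salvagnin [8] proved that on one subset sum equation, with no objective, projection followed by rounding is idempotent, so the process stops immediately. They also gave examples in which random perturbations repeatedly fail to break a cycle. We know of no earlier superpolynomial lower bound on the length of a cycle-free pumping process, for any number of linear constraints.

We show that twelve Gomory cuts turn the one-row case into one that is as hard to predict as the general case. All twelve come from integer multiples of the tableau row at the point where the pump cycles, and each removes that point. Once they are added, the pump simulates an arbitrary polynomial space computation, and can run for $2^{\Omega(n)}$ iterations. This is optimal up to the constant in the exponent. Every projection and rounding in the run is unique, and the weights have no influence on it. On the same instance, a restart in place of the cuts would almost certainly have succeeded at the next projection.

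These are worst-case statements. We choose the multipliers of the cuts, the arithmetic is exact, and rounding is done without propagation. They limit what can be proved about the strategy of [4], and do not conflict with its experimental success.

Several ingredients have precedents. Exponential runs of discrete local search are classical [16], and reductions from iterated circuits were used for simplex pivoting rules in [2, 10]. Rohwedder, Safari, and Vredeveld [15] store the bits of a counter in groups of jobs to obtain a long sequence of improving swaps on two machines. There an adversary selects the swaps, whereas each of our moves must be the optimum of an LP with a fixed number of rows. We also use lifting to a paraboloid [9], the aggregation of equations [5], and a classical Prouhet–Tarry–Escott identity.

Section 2 fixes notation and gives upper bounds. Section 3 introduces a simple model of computation, and section 4 shows that the pump simulates it on eleven equations. In section 5 we produce these equations by cutting a single row and obtain the main results. Section 6 lists open questions.

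## 2. The pumping process with few constraints

Let $F_{LP}$ be the relaxation of a mixed binary program with linear objective $g$. As in [11], distances and roundings involve only the binary components. Put $I(x)=\sum_j\min\{x_j,1-x_j\}$, summed over those components. Given weights $r^k>0$, the pumping process is

$$x^{k+1}\in\arg\min\{g(x)+r^{k+1}\|x-y^k\|_1 \mid x\in F_{LP}\},\qquad y^{k+1}=\text{a nearest binary point to }x^{k+1}.$$

It stops when $y^k$ is feasible, and it *cycles* when a rounded point is repeated. If $x$ has a unique rounding $y$ and solves the projection problem for $y$ with weight $r$, then $x$ is a local minimizer of $g+rI$ over $F_{LP}$ [4, Proposition 5.2].

A *major restart* [11] flips $y_j$ when $|x_j-y_j|+\max\{\rho_j,0\}>1/2$, where the $\rho_j$ are independent and uniform on $[-0.3,0.7]$. In particular, components with $x_j=y_j$ are flipped independently with probability $1/5$.

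For a tableau row $x_0+\sum_j\bar a_jx_j=\bar b$ in nonnegative integer variables, and a positive integer $h$, the inequality

$$\sum_j\operatorname{frac}(h\bar a_j)\,x_j\ge\operatorname{frac}(h\bar b)\tag{2.1}$$

is a *Gomory fractional cut* [14]. See [6] for the use of integer multiples of a row.

The following elementary bounds show what a long run requires. Call an iteration $k\ge1$ *improving* if $I(x^{k+1})<I(x^k)$.

**Proposition 2.1.** *Let $F_{LP}$ be given by $m$ equations with integer data of absolute value at most $\Delta$, nonnegativity, and upper bounds $1$ on the binary variables. Suppose $g$ is constant on $F_{LP}$ and the iterates $x^k$ are vertices.*

1. *At most $m^{m+1}\Delta^{2m}/2$ iterations are improving.*
2. *For $\rho>0$, at most $m/(4\rho)$ iterations $k\geq 1$ change the rounded value of a component with $|x^{k+1}_j-1/2|\ge\rho$.*

*Proof.* A vertex has at most $m$ fractional components, so $I(x^1)\le m/2$. Moreover,

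$$I(x^{k+1})+\sum_{j:\,y_j^{k+1}\ne y_j^k}|2x_j^{k+1}-1|=\|x^{k+1}-y^k\|_1\le I(x^k).\tag{2.2}$$

This gives part 2. By Cramer's rule and Hadamard's inequality, the value of $I$ at a vertex has denominator at most $m^{m/2}\Delta^m$. Distinct values therefore differ by at least $m^{-m}\Delta^{-2m}$, which gives part 1. ∎

With a fixed number of rows and a constant objective, an exponential run thus needs exponentially large coefficients. Almost all of its flips must also occur exponentially close to $1/2$.

## 3. Programs on the grid

Let $C:\{0,1\}^N\to\{0,1\}^N$ be a circuit of $|C|$ NAND gates. Say that $C$ *accepts* if the first bit of the iterate $C^{2^N}(0)$ is $1$. Deciding acceptance is PSPACE-hard. Indeed, $C$ can be the transition map of a polynomial space Turing machine, encoded so that the initial configuration is $0$, halting configurations are fixed, and the first bit marks acceptance.

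A *grid program* is a connected directed graph $(V,E)$ with $0\in V\subset\mathbf Z^2$ and arcs of Euclidean length $1$, together with finitely many binary *cells* $z_1,z_2,\dots$. We call the points of $V$ *states*. An arc is either *idle* or *active*. An active arc prescribes a change of $+1$ or $-1$ in one cell, and is *enabled* when that change keeps the cell binary. Idle arcs change nothing and are always enabled.

The *run* starts in the configuration $(s,z)=(0,0)$. At each state it follows an enabled active arc if there is one, and otherwise an idle arc. Given weights $\gamma_j$ on the cells, the *gain* $\gamma(e)$ of an arc is the change in $\gamma^Tz$ that it prescribes.

The next lemma is a programming exercise, and we defer its proof to Appendix A.

**Lemma 3.1.** *From $C$ one can construct in polynomial time a grid program with $\nu=O(N+|C|)$ states and the following properties.*

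1. *Each state meets at most one active arc and is left by at most one idle arc. A state entered by an active arc is not $0$ and is entered by no other arc.*
2. *There are two sinks $s^+,s^-\neq0$, each meeting only one arc, which is idle. The run has at least $2^N$ steps. It ends in the configuration $(s^+,0)$ if $C$ accepts, and at $s^-$ otherwise.*
3. *The cells form at most $\nu/7$ blocks $\{6i+1,\dots,6i+6\}$, $i=0,1,\dots$. Each state $s$ is assigned an initial segment $J(s)$ of a block, with $J(0)=J(s^+)=\emptyset$. For each arc $(s,t)$, the vector $\mathbf 1_{J(t)}-\mathbf 1_{J(s)}$ equals the prescribed change in $z$, up to an integer multiple of the indicator vector of a block.*
4. *There are positive integers $\gamma_j$ and $H(s)$ of $O(\nu)$ bits such that $H(s)\ge1+\sum_j\gamma_j$ for all $s$, and $H(s)+\gamma(e)\ge H(t)+3$ for every arc $e=(s,t)$.*

Put $G=\max_sH(s)\ge7$ and $\Phi(s,z)=H(s)-\gamma^Tz$, so that $1\le\Phi\le G$. By part 4, $\Phi$ decreases at every step. Hence the configurations of the run are distinct.

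## 4. Simulating a program with eleven equations

We represent a configuration by a binary point with one variable for each state and one for each cell. Its projection will move slightly more than halfway to the next configuration, and rounding will complete the move. The difficulty is to single out the correct move with only a fixed number of equations.

Write $|\cdot|$ for the Euclidean norm. Connectedness gives $|s-t|\le\nu$ for all states. Fix

$$R=10\nu^2,\qquad \kappa=\frac1{15\nu^2},\qquad \tau=\frac{\kappa}{28\nu^2},\qquad \varepsilon=\frac{\tau}{10G},\qquad \lambda=\frac12+\frac\varepsilon6.$$

In particular, $\varepsilon G=\tau/10\le\kappa/280$.

Give the six cells of block $i$, in order, the labels $\theta_j=7i+0,\ 7i+1,\ 7i+4,\ 7i+2,\ 7i+5,\ 7i+6$. The labels are distinct integers in $[0,\nu]$. Define vectors in $\mathbf R^2$ by

$$u_j=(1-\tau\theta_j^2,\ \theta_j),\qquad v_j=(-1)^{j+1}u_j,\qquad D(s)=\sum_{j\in J(s)}v_j.$$

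Since $0+4+5=1+2+6$ and $0^2+4^2+5^2=1^2+2^2+6^2$, the vectors $v_j$ of each block sum to zero. Thus completed blocks do not contribute to $\sum_j v_jz_j$.

Let $\pi(s)=\sum_{j\in J(s)}(-1)^{j+1}\in\{0,1\}$. By part 3 of Lemma 3.1, every configuration $(s,\bar z)$ of the run satisfies $\sum_jv_j\bar z_j=D(s)$. The functions $D$ and $\pi$ are constant along idle arcs. If an active arc on cell $j$ joins $s$ and $t$, in either direction, then

$$\pi(t)=1-\pi(s),\qquad D(t)-D(s)=(1-2\pi(s))\,u_j.\tag{4.1}$$

Our variables, all binary, are $p_s$ for the states, $z_j$ for the cells, $w_e$ for the arcs, $\xi_1,\xi_2,\omega_1,\omega_2$, and *dummy* variables $d_1,\dots,d_{10K}$. Here $K=4n_1+4$, where $n_1$ is the total number of variables $p,z,w,\xi$. The dummies are needed only for the restart in section 5.

Let $\mathcal O=E\cup\{*,\circ\}$ and abbreviate

$$\mu_e=4w_e,\qquad \mu_*=\frac{\omega_1+\omega_2}{2},\qquad \mu_\circ=\frac1K\sum_id_i.$$

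For a function $\psi$ on $V$ and an arc $e=(s,t)$, put

$$\psi[e]=(1-\lambda)\psi(s)+\lambda\psi(t),\qquad \psi[*]=\psi(s^+),\qquad \psi[\circ]=\psi(0).$$

Let $\chi_e$ be $1$ if $e$ is active and $0$ if it is idle. For $e=(s,t)$ set

$$k_e=2-2\lambda-\lambda\chi_e+\varepsilon\big(H(s)-1-\chi_e+\lambda\gamma(e)\big),\qquad f_e=k_e-\tfrac14.$$

Also set $k_*=2$, $k_\circ=K$, and $f_*=f_\circ=0$. Finally, let $q(t)=|t|^2$ and $\sigma(t)=(-1)^{t_1+t_2}$, and let $\Psi$ consist of the six functions

$$1,\quad t_1,\quad t_2,\quad \sigma(t)t_1,\quad \sigma(t)t_2,\quad \sigma(t)(|t|^2-R).$$

The polytope $P$ is the set of points of the unit cube that satisfy the eleven equations

$$\sum_{o\in\mathcal O}\mu_o=1,\tag{4.2}$$

$$\sum_t\psi(t)p_t=\sum_o\psi[o]\,\mu_o\qquad(\psi\in\Psi),\tag{4.3}$$

$$\sum_jv_jz_j=\sum_oD[o]\,\mu_o,\tag{4.4}$$

$$\xi_1=\xi_2,\qquad \xi_1+\xi_2+\varepsilon\gamma^Tz+\kappa\sum_tq(t)p_t=\sum_o\big(f_o+\kappa q[o]\big)\mu_o.\tag{4.5}$$

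Let $y(s,\bar z)$ be the binary point with $p_s=1$, $z=\bar z$, and all other components zero. It violates (4.2), so it is infeasible. The point $x^+$ obtained from $y(s^+,0)$ by setting $\omega_1=\omega_2=1$ lies in $P$.

The next two lemmas supply a dual certificate for each projection. The first concerns the states.

**Lemma 4.1.** *For each state $s$ there is a function $W:V\to[-1,1]$ with $W-\kappa q\in\operatorname{span}\Psi$ such that*

1. *$W(s)=-1$, and $W(t)\ge-1+4\kappa$ for $t\ne s$;*
2. *$W(t)=1$ iff $|t-s|=1$;*
3. *$W[e]\ge\kappa-\varepsilon/3$ for every arc $e$ that does not meet $s$.*

*Proof.* Put $S=R+|s|^2$ and $Q=(2-2\kappa S)/(2S-1)$. As $2/3\le\kappa S\le11/15$, we have $0<Q\le 2/(3R)=\kappa$. Define

$$W(t)=\tfrac Q2+\kappa|t-s|^2+\sigma(s)\sigma(t)(Q+\kappa)\big(|t-s|^2-S\big).$$

Since $|t-s|^2-S=|t|^2-R-2s^Tt$, the function $W-\kappa q$ lies in the span of $\Psi$. The identity $2(Q+\kappa)S=2+Q$ gives

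$$W(t)=\begin{cases}-1+(Q+2\kappa)|t-s|^2&\text{if }\sigma(t)=\sigma(s),\\ 1-Q(|t-s|^2-1)&\text{otherwise.}\end{cases}$$

In the first case $W(t)\le-4/5$, and $|t-s|^2\ge2$ unless $t=s$. In the second case $14/15\le W(t)\le1$. Parts 1 and 2 follow.

Let $e$ have ends $t,t'\neq s$, named so that $\sigma(t)=\sigma(s)$. The integer vector $t-s$ has even coordinate sum, so $2\|t-s\|_\infty\le|t-s|^2$. Hence $|t'-s|^2-1\le2|t-s|^2$, and

$$W(t)+W(t')\ge(2\kappa-Q)|t-s|^2\ge2\kappa.$$

Finally, $W[e]$ differs from the mean of these two values by at most $2\lambda-1=\varepsilon/3$. ∎

The second lemma concerns the cells. Its part 2 is what lets the projection read the memory: a disabled arc is charged more than an enabled one.

**Lemma 4.2.** *Let $(s,\bar z)$ be a configuration of the run, and put $\iota_i=1-2\bar z_i$. There is a linear functional $\Lambda$ on $\mathbf R^2$ with the following properties.*

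1. *$\iota_i(\Lambda(v_i)+\varepsilon\gamma_i)\le1$ for all cells $i$, with equality for at most one.*
2. *If an active arc $e$ joins $s$ and $t$, then*
$$\Lambda(D(t)-D(s))=\begin{cases}1-\varepsilon\gamma(e)&\text{if }e\text{ leaves }s\text{ and is enabled},\\ 1+\tau/4&\text{if }e\text{ leaves }s\text{ and is disabled},\\ 1+\varepsilon\gamma(e)&\text{if }e\text{ enters }s.\end{cases}$$
3. *$\Lambda(D(t)-D(s))\ge|\pi(t)-\pi(s)|-\kappa/4$ for all states $t$.*

*Proof.* If an active arc meets $s$, let $j$ be its cell and let $\beta$ be the value required in part 2. Otherwise take $j=1$ and $\beta=1-\tau/4$. In all cases $|\beta-1|\le\tau/4$. Define

$$\ell(\zeta_1,\zeta_2)=\frac{\zeta_1+2\tau\theta_j\zeta_2}{1+\tau\theta_j^2},\qquad \Lambda=(1-2\pi(s))\,\beta\,\ell.$$

Then $\ell(u_i)=1-\tau(\theta_i-\theta_j)^2/(1+\tau\theta_j^2)$, so

$$\ell(u_j)=1,\qquad 1-\tau\nu^2\le\ell(u_i)\le1-\tau/2\quad(i\ne j).\tag{4.6}$$

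Part 2 now follows from (4.1).

For $i\ne j$ we have $|\Lambda(v_i)|+\varepsilon\gamma_i\le(1+\tau/4)(1-\tau/2)+\tau/10<1$. Consider $i=j$. If no active arc meets $s$, then $|\Lambda(v_j)|+\varepsilon\gamma_j\le1-\tau/4+\tau/10<1$. Suppose next that the arc leaves $s$ and is enabled, or enters $s$ and so has just been executed. Then $D(t)-D(s)=\iota_jv_j$ and $\beta=1-\varepsilon\iota_j\gamma_j$, so equality holds in part 1. If the arc leaves $s$ and is disabled, then $D(t)-D(s)=-\iota_jv_j$, and the left side in part 1 is negative.

For part 3, (4.6) gives $|\ell(D(t))-\pi(t)|\le3\tau\nu^2$ for every state $t$. Also $(1-2\pi(s))(\pi(t)-\pi(s))=|\pi(t)-\pi(s)|$. Therefore $\Lambda(D(t)-D(s))$ differs from $|\pi(t)-\pi(s)|$ by at most $6\tau\nu^2+\tau/2\le\kappa/4$. ∎

We can now determine every projection along the run.

**Proposition 4.3.** *For each configuration $(s,\bar z)$ of the run, $y=y(s,\bar z)$ has a unique $l_1$ projection onto $P$, and this projection has a unique rounding.*

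1. *If $s$ is not a sink, the projection rounds to the point of the next configuration.*
2. *If $s=s^+$, the projection is $x^+$.*
3. *If $s=s^-$, the projection is nonintegral and rounds to $y$.*

*Proof.* Take $W$ and $\Lambda$ from the two lemmas, and write $\Phi=\Phi(s,\bar z)$. Every $x\in P$ satisfies

$$|p_s-1|+\sum_{t\ne s}p_t\ge1+\sum_tW(t)p_t,\qquad \|z-\bar z\|_1\ge\sum_j\big(\Lambda(v_j)+\varepsilon\gamma_j\big)(z_j-\bar z_j).$$

The remaining components contribute $\xi_1+\xi_2+\sum_o(k_o-f_o)\mu_o$ to $\|x-y\|_1$. Add the three contributions, and substitute (4.3) for the function $W-\kappa q$, followed by (4.4), (4.5), and (4.2). This gives

$$\|x-y\|_1\ge\sum_oL_o\mu_o,\qquad L_o:=k_o-\varepsilon\gamma^T\bar z+1+W[o]+\Lambda(D[o]-D(s)).\tag{4.7}$$

Since $\mu$ is a probability vector, the distance is at least $\min_oL_o$. We evaluate $L_o$ in five cases.

(a) *An enabled arc $e$ leaving $s$.* Here $1+W[e]=2\lambda$ and $\Lambda(D[e]-D(s))=\lambda(\chi_e-\varepsilon\gamma(e))$. Hence

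$$L_e=2+\varepsilon(\Phi-1-\chi_e).$$

(b) *A disabled arc $e$ leaving $s$.* Using $\tau=10\varepsilon G$, $|\gamma(e)|\le G$, and $G\ge7$, we get

$$L_e=2+\varepsilon(\Phi-2)+\lambda\big(\tau/4+\varepsilon\gamma(e)\big)>2+\varepsilon\Phi.$$

(c) *An arc $e=(t,s)$.* Here $1+W[e]=2-2\lambda$ and $\Lambda(D[e]-D(s))=(1-\lambda)(\chi_e+\varepsilon\gamma(e))$. By part 4 of Lemma 3.1,

$$L_e=2-(2+\chi_e)\tfrac\varepsilon3+\varepsilon\big(H(t)+\gamma(e)-\gamma^T\bar z-1-\chi_e\big)\ge2+\varepsilon\Phi.$$

If $e$ is idle, the same formula gives $L_e\le2+\varepsilon G$.

(d) *An arc $e$ that does not meet $s$.* We have $k_e-\varepsilon\gamma^T\bar z\ge2-2\lambda-\lambda\chi_e-2\varepsilon G$. Part 3 of Lemma 4.2 and (4.1) give $\Lambda(D[e]-D(s))\ge(1-\lambda)\chi_e-\kappa/4$. With part 3 of Lemma 4.1,

$$L_e\ge2+\tfrac34\kappa-\varepsilon-2\varepsilon G>2+\kappa/2.$$

(e) *The indices $*$ and $\circ$.* If $s\ne s^+$, then $L_*\ge2-\varepsilon G+4\kappa-\kappa/4>2+\kappa/2$. If $s=s^+$, then $\bar z=0$ and $L_*=2$. In all cases $L_\circ\ge K-\varepsilon G-\kappa/4>3$.

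Because $0<\varepsilon\Phi\le\varepsilon G<\kappa/2$, the minimizing index is unique. It is the arc taken by the run if $s$ is not a sink. It is $*$ if $s=s^+$, and it is the entering arc if $s=s^-$.

We next show that the bound is attained. Suppose the run takes $e=(s,t)$ and reaches $y'=y(t,\bar z')$. Let $x^e$ agree with $(1-\lambda)y+\lambda y'$, except that $w_e=1/4$ and

$$2\xi_1=2\xi_2=\tfrac74-2\lambda-\lambda\chi_e+\varepsilon(\Phi-1-\chi_e).$$

The right side is within $1/10$ of $3/4$ or of $1/4$, so $0<\xi_1<1/2$. Substitution shows that $x^e\in P$ and $\|x^e-y\|_1=L_e$. As $\lambda>1/2$, the unique rounding of $x^e$ is $y'$. At $s^+$ the bound is attained by $x^+$. At $s^-$ it is attained by the preceding projection, whose distance to $y$ is its distance to the preceding binary point minus $2\varepsilon/3$, in agreement with (c).

It remains to prove uniqueness. Any minimizer has $\mu_o=1$ for the minimizing index $o$. If $o=*$, then $\omega_1=\omega_2=1$ accounts for the whole distance $2$, so $x=x^+$.

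Otherwise $o$ is an arc between $s$ and a state $t$. Let $\lambda'\in\{\lambda,1-\lambda\}$ be the weight of $t$ in $\psi[o]$. Equality in (4.7) forces $p$ to be supported on $s$ and its grid neighbors. The function $t'\mapsto\sigma(t')(|t'-s|^2-R-|s|^2)$ lies in the span of $\Psi$. It takes one value at $s$ and a different, common value at the neighbors. Applying (4.3) to this function and to the constant $1$ shows that $p_s=1-\lambda'$ and that the neighbors have total mass $\lambda'$.

The coordinate functions then give $\sum_{t'}p_{t'}(t'-s)=\lambda'(t-s)$. For the neighbors, the vectors $t'-s$ are distinct unit vectors, so all of this mass is at $t$. Equality in (4.7) also fixes every cell except at most one, by part 1 of Lemma 4.2. That cell is determined by (4.4), and $\xi$ is determined by (4.5). ∎

## 5. Obtaining the equations as cutting planes

We first bring the system into a form with positive coefficients. Replace the variable $p_0$ of the state $0$ by its complement. This preserves distances and unique roundings, and makes $y(0,0)$ the zero vector.

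**Lemma 5.1.** *After adding one variable $\eta$, one can construct in polynomial time a system $Ax=b$ of twelve equations, with positive integer data of $O(\nu)$ bits, such that the following hold.*

1. *Proposition 4.3 holds for the solutions of $Ax=b$ in the unit cube, where $y(s,\bar z)$ and $x^+$ are extended by $\eta=0$.*
2. *$A_{ij}=b_i/K$ if $j$ is a dummy variable, and $A_{ij}>b_i/K$ otherwise.*

*Proof.* Let $\Sigma(x)$ be the sum of the $n_1$ variables $p,z,w,\xi$. Append the equation

$$\Sigma(x)+n_1(\omega_1+\omega_2)+\tfrac12\sum_id_i+B\eta=2n_1+2=\tfrac K2.\tag{5.1}$$

The data of (4.2)–(4.5) become integers of $O(\nu)$ bits after multiplication by a common denominator. There are eleven equations, so Hadamard's inequality gives an integer $\Gamma=2^{O(\nu)}$ that bounds the denominator of every vertex of $P$. Take $B=7K\Gamma^2$.

Equation (5.1) defines $\eta$ as an affine function on $P$ that varies by at most $6K/B<\Gamma^{-2}$. Distinct values of $\|x-y\|_1$ at vertices of $P$ differ by at least $\Gamma^{-2}$. Hence each projection in Proposition 4.3 is also the unique minimizer of $\|x-y\|_1+\eta$ on $P$. At $x^+$ we have $\Sigma=2$ and $\eta=0$. At the other projections $\omega=0$, $d=0$, and $\Sigma\le n_1$, so $0<\eta<1/2$. This proves part 1.

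All dummies have the same column. Setting $K$ of them to $1$ and all other variables to $0$ solves the twelve equations, so that column is the right side divided by $K$. In (5.1), every other coefficient is at least $1$, and so exceeds the dummy coefficient $1/2$. Add a sufficiently large multiple of (5.1), of $O(\nu)$ bits, to each of the other equations, and clear denominators. The resulting equivalent system has positive data and satisfies part 2. ∎

We now state the main result.

**Theorem 5.2.** *From a circuit $C$ on $N$ bits one can construct in polynomial time a binary program*

$$\min\{-x_0 \mid a_0x_0+a^Tx=b_0,\ (x_0,x)\in\{0,1\}^n\},\tag{5.2}$$

*with $n=O(N+|C|)$ and positive integer data of $O(n)$ bits, together with twelve inequalities, such that the following hold.*

1. *The LP relaxation has a unique optimum. It is nonintegral and rounds to $0$, and the pump cycles there for every weight. The twelve inequalities are Gomory cuts (2.1) from its tableau row, and each is violated by it.*
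2. *Suppose a major restart is performed at this point and no cuts are added. With probability at least $1-e^{-n/44}$, every optimal vertex of the next projection problem is feasible for (5.2), for any weight $r\ge11/n$.*
3. *Suppose instead that the cuts are added and the pumping process continues from $0$, with any positive weights. Then all projections and roundings are unique, and the process visits at least $2^N$ distinct infeasible points without cycling. If $C$ accepts, it then reaches a feasible point. Otherwise it cycles at a nonintegral local minimizer of $g+rI$ over the strengthened relaxation.*

*Proof.* Let $A_1,\dots,A_{12}$ be the rows of $A$ from Lemma 5.1. Let $M\ge6$ be an integer of $O(\nu)$ bits that exceeds all entries of $A$ and $b$. For $i=1,\dots,12$ put

$$(a^{(i)},b^{(i)})=\sum_{l=1}^iM^{l-1}(A_l,b_l),$$

and define

$$(a,b_0)=(a^{(12)},b^{(12)})+M^{12}\sum_{i=1}^{12}(a^{(i)},b^{(i)}),\qquad a_0=M^{25}.$$

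The entries of $(a^{(i)},b^{(i)})$ lie strictly between $0$ and $M^i$, and are the residues of those of $(a,b_0)$ modulo $M^i$. The entries of $(a,b_0)$ are less than $3M^{24}\le a_0/2$. The number of variables is $n=n_1+10K+4\le11K$, and $n=\Theta(\nu)$.

Consider part 1. The unique LP optimum is $x=0$, $x_0=b_0/a_0\in(0,1/2)$. Eliminate $x_0$ from the objective of the projection problem for $y=0$. The coefficient of $x_j$ becomes $a_j/a_0+r(1-a_j/a_0)>0$, so the projection returns the same point. Its tableau row is $x_0+a^Tx/a_0=b_0/a_0$. For $h=M^{25-i}$, the cut (2.1), scaled by $M^i$, is

$$a^{(i)T}x\ge b^{(i)}\qquad(i=1,\dots,12).\tag{5.3}$$

Each of these is violated at $x=0$.

For part 2, the restart sets each of the $10K$ dummies to $1$ independently with probability $1/5$. By the Chernoff bound, the new point $y$ has at least $K$ such dummies with probability at least $1-e^{-K/4}\ge1-e^{-n/44}$. Assume that it does.

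Add $(rK/b_0)(a_0x_0+a^Tx-b_0)$, which vanishes on the relaxation, to the projection objective. By Lemma 5.1, $Ka_j/b_0$ equals $1$ for the dummies and exceeds $1$ for the other components of $x$. So the dummies with $y_j=1$ now have coefficient zero, and all other components of $x$ have positive coefficients. The coefficient of $x_0$ exceeds $-1-r+2Kr$, which is positive because $r\ge11/n\ge1/K$. The optimal face therefore consists of the points of the cube that are supported on those dummies and have sum $K$. It is nonempty, and its vertices are binary.

For part 3, let $S_i\ge0$ be the slack of the $i$th cut (5.3). The equation in (5.2) reads

$$a_0x_0+S_{12}+M^{12}\sum_{i=1}^{12}S_i=0.$$

All terms are nonnegative, so all vanish. The strengthened relaxation is thus exactly the set of points of the cube with $x_0=0$ and $Ax=b$. The objective is constant on this set, so the weights play no role.

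By Lemma 5.1 and Proposition 4.3, the rounded points are the points $y(s,\bar z)$ of the run, in order. These are distinct. They violate $Ax=b$, and hence are infeasible for (5.2), because the cuts are valid. Part 2 of Lemma 3.1 gives their number and the outcome. Local minimality in the rejecting case follows from [4, Proposition 5.2], as stated in section 2. ∎

**Corollary 5.3.** *On binary programs with $n$ variables, one equation, and twelve Gomory cuts, the pumping process can take $2^{\Omega(n)}$ iterations. For any fixed rational weight and any polynomial time rules for breaking ties, deciding whether the process started at $0$ reaches a feasible point is PSPACE-complete.*

*Proof.* For the first claim, let $C$ compute the identity, so that $n=O(N)$. Hardness follows from part 3 of Theorem 5.2. For membership in PSPACE, simulate $2^n$ iterations, storing only the current point and a counter. ∎

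*Remark 5.4.* The weights in [4, Algorithm 1] satisfy $r\ge1/(9\sqrt n)$ on (5.2), so part 2 of the theorem applies to them once $n\ge99^2$. That algorithm restarts only after a prescribed number of consecutive cycles. Suppose this number is at least two, and the first cycle is answered with the cuts (5.3). Then no perturbation, further cut, or restart is triggered during the run of part 3. The algorithm either performs at least $2^N$ iterations or reaches its iteration limit without a solution.

Large coefficients can be exchanged for additional rows. This shows that Proposition 2.1 has the correct form.

**Corollary 5.5.** *In the setting of Proposition 2.1, for all sufficiently large $m$ and all integers $\Delta\ge m$, the largest possible number of improving iterations with at most $m$ equations is $\Delta^{\Theta(m)}$.*

*Proof.* The upper bound is Proposition 2.1. For the lower bound, put $k=\lfloor m/12\rfloor$. Apply Lemma 5.1 to the identity circuit, with $N=\Theta(k\log\Delta)$ chosen so that all entries of $(A,b)$ are less than $\Delta^k$. Expand $(A,b)=\sum_{l=0}^{k-1}\Delta^l(\hat A_l,\hat b_l)$ in base $\Delta$, and impose

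$$\hat A_lx-\hat b_l+c_l=\Delta c_{l+1}\qquad(l=0,\dots,k-1).$$

Here $c_0=c_k=0$, and each other $c_l\in\mathbf R^{12}$ is a difference of nonnegative continuous variables. By telescoping, these $12k$ equations are solvable for the $c_l$ iff $Ax=b$. With $g=0$, the binary components of the iterates are therefore unchanged. By (2.2), at least $2^N-1=\Delta^{\Omega(m)}$ iterations are improving. ∎

## 6. Further directions

We do not know the smallest number of cuts that can make the pumping process exponentially long. Without an objective, the bare equation is harmless [8], and the effect of a single cut is the first open case.

Our cuts use large multiples of the tableau row. Any polynomial bound for the cutting strategy of [4] must therefore restrict the cuts or the data, or interrupt long runs. It would be useful to know whether successive rounds of cuts with multiplier $1$ already allow exponential runs, and whether the construction survives rounding with propagation [12].

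Finally, [4, section 8] suggests treating components near $1/2$ separately in the perturbation step. Our results give a further reason to do so. Suppose a stall is declared whenever all flipped components lie within a tolerance $\rho$ of $1/2$. In the setting of Proposition 2.1, a pumping process then has $O(1+m/\rho)$ iterations. Theorem 5.2 shows that the usual test, which waits for a repeated point, gives no polynomial bound even for a fixed number of rows.

## Appendix A. Proof of Lemma 3.1

*Proof.* We first build a coarse program on single bits, with instructions *raise* (from $0$ to $1$) and *lower* (from $1$ to $0$). Arcs without a stated instruction are idle.

The statement "$k:=0$" is realized by the arc $(0,0)\to(1,0)$ together with the path $(0,0)\to(0,1)\to(1,1)\to(1,0)$, whose first arc lowers $k$. Replacing lower by raise realizes "$k:=1$".

The statement "if $i=0$ then $k:=1$" is realized by the path $(0,0)\to(1,0)\to(2,0)$ together with a detour. The detour raises $i$ along $(0,0)\to(0,1)$ and lowers $i$ along $(0,1)\to(1,1)$. It then passes through the graph for "$k:=1$" translated by $(1,1)$, and ends with $(2,1)\to(2,0)$.

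Each of these boxes has constant size, with its entry at the lower left and its exit at the lower right. A NAND gate with inputs $i,i'$ and output $k$ is "$k:=0$" followed by the conditional statements for $i$ and $i'$. Two gates copy a bit. So a sequence of $O(N+|C|)$ boxes, which we call the *body*, replaces the content $X$ of an $N$-bit register by $C(X)$. Call the bits it uses *work bits*.

Starting at the origin, place the boxes of the body from left to right on the horizontal axis, joined by arcs. Continue along the axis to nodes $T_0,\dots,T_N$, two units apart, and introduce counter bits numbered $0,\dots,N-1$. For $i<N$, an arc that raises counter bit $i$ goes one unit down from $T_i$. It meets a return track, which runs left at height $-1$ and enters the origin from below. The path from $T_i$ to $T_{i+1}$ consists of an idle arc followed by an arc that lowers counter bit $i$.

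After $T_N$, place boxes that clear all work bits except the first bit of the register. An arc then leads to a last node. From this node, an arc that lowers the remaining bit goes right to $s^+$, and an idle arc goes up to $s^-$.

Each pass through the counter increments it, and $T_N$ is reached on overflow, when all counter bits are zero. The body is therefore executed $2^N$ times, and the run ends as stated in part 2.

Now replace every bit by a block of six cells. Dilate the drawing by $12$, so that every arc becomes a path of twelve unit arcs. On a path that raises a bit, arcs $1,3,\dots,11$ raise the six cells in increasing order. On a path that lowers a bit, they lower the cells in decreasing order. All other arcs are idle.

Whenever the run is at a coarse node, the cells of each block agree. So the first arc of a path is enabled exactly when the coarse instruction is, and the path is then followed to its end. Parts 1 and 2 follow, with $\nu=O(N+|C|)$.

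Every bit occurs in some instruction, whose path has eleven interior states. Hence there are at most $\nu/11$ blocks. For a state $s$ in the interior of an instruction path, let $J(s)$ be the set of cells of its block that equal $1$ at that stage of the instruction. For all other states let $J(s)=\emptyset$. This gives part 3.

For part 4, put $\gamma_j=2^i\nu$ for the cells of counter bit $i$, and $\gamma_j=1$ for the work cells. Every simple directed cycle passes through the body, lowers counter bits $0,\dots,i-1$ for some $i$, raises counter bit $i$, and returns to the origin. Its counter arcs have total gain $6\nu$, and its other arcs have total gain at least $-\nu$. It has at most $\nu$ arcs, so the arc lengths $\gamma(e)-3$ admit no negative cycle.

Every state is reachable from the origin. Let $H$ be the shortest path distance from the origin for these lengths, plus an integer constant that makes $H\ge1+\sum_j\gamma_j$. Then $H(t)\le H(s)+\gamma(e)-3$ for every arc $e=(s,t)$. Since $N\le\nu$, all these numbers have $O(\nu)$ bits. ∎
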